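# Tight space bounds for randomized approximate medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Henzinger, Raghavan and Rajagopalan showed that a one-pass Las Vegas algorithm for the $\epsilon$-approximate median needs $\Omega(1/\epsilon)$ bits. We determine how far this bound can be raised. Let $\epsilon$ be below an absolute constant, and let the stream length $n$ and the universe size $U$ be at least $2/\epsilon$. Then the right bound is $\Theta(\epsilon^{-1}(\log \epsilon n+\log \epsilon U))$ bits, the same as for deterministic algorithms.

For one-pass comparison-based algorithms we prove a lower bound in terms of both the success and the error probability. The optimal number of stored items is $\Theta(\epsilon^{-1}\log \epsilon n)$ for Las Vegas algorithms, and $\Theta(\epsilon^{-1}\log\min\{\epsilon n,\log(1/\delta)\})$ for Monte Carlo algorithms with error $\delta\le 1/4$. For all quantiles at once, $\delta$ is replaced by $\epsilon\delta$. This closes the $\log\log(1/\epsilon)$ gap left open by Karnin, Lang and Liberty.

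## 1 Overview

We study how much space randomness can save when an approximate median must be found in one pass. Our main tools are two distributions on streams, each of which forces an algorithm to remember something about many time scales at once.

### 1.1 Motivation

One theme of [HRR98] is that an algorithm which is never wrong may need far more space than one which is occasionally wrong. For the approximate median, Theorem 5 of that paper bounds the space of Las Vegas algorithms from below. Its proof, a reduction from bit-vector probing, applies equally to Monte Carlo algorithms, so it does not reveal what certainty costs.

Deterministic lower bounds do not settle the matter. Their adversaries build one bad stream by inspecting the algorithm's memory. A randomized algorithm whose coins have been fixed may give up on that stream, or err on it, and still do well on most others.

### 1.2 Scope of the present work

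We consider one-pass algorithms that know $n$ and $\epsilon$. We measure space either in bits, with no restriction on the computation, or in items stored by a comparison-based algorithm. The stream is always chosen independently of the coins.

Logarithms are to base 2. Throughout,
$$a=10^{-7},\qquad 0<\epsilon\le a,\qquad \epsilon n\ge 2 .$$
We have not optimized constants.

### 1.3 Definitions

**The bit model.** Items come from $\{1,\dots,U\}$, where $\epsilon U\ge2$. A number $z$ is an *$\epsilon$-median* if at least $(1/2-\epsilon)n$ items are $\le z$ and at least $(1/2-\epsilon)n$ items are $\ge z$. Between items the algorithm keeps a *state* of $S$ bits. It may consult its coins and its position in the stream free of charge.

**The comparison model.** Items are distinct. The algorithm has $S$ registers for items and unlimited memory for other data. It compares each arriving item with the stored ones and decides which items to keep. Its behavior depends only on its coins and on the outcomes of these comparisons, which we call its *view*.

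An answer names a position in the stream. It is correct for a *target* $r$ if the item in that position has rank within $\epsilon n$ of $r$. The *median problem* has the single target $\lceil n/2\rceil$. In the *all-quantiles problem*, all the targets $1,\dots,n$ must be answered correctly.

**Success and error.** A *$(\gamma,\delta)$-algorithm* is, on every stream, correct with probability at least $\gamma$ and wrong with probability at most $\delta$. In the remaining cases it reports failure. *Las Vegas* means $(1/2,0)$, and *Monte Carlo with error $\delta$* means $(1-\delta,\delta)$.

In [HRR98] a Las Vegas algorithm always answers but uses a random amount of space. Stopping it at twice its expected peak space gives a $(1/2,0)$-algorithm, so our lower bounds cover that definition too.

### 1.4 Related previous work

The study of selection with limited storage goes back to Munro and Paterson [MP80]. In the comparison model, Greenwald and Khanna [GK01] gave a deterministic algorithm with $O(\epsilon^{-1}\log\epsilon n)$ items. Cormode and Veselý [CV20], improving on Hung and Ting [HT10], proved it optimal among deterministic algorithms.

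Karnin, Lang and Liberty [KLL16] gave a Monte Carlo algorithm with $O(\epsilon^{-1}\log\log(1/\delta))$ items. The matching lower bounds in [KLL16, CV20] fix coins that work for all $n!$ orders. They need $\delta<1/n!$ for some length $n>1/\epsilon$, and so say nothing when $\delta\ge2^{-1/\epsilon}$. For all quantiles with constant error probability, [KLL16, Section 6] leaves a gap between $\Omega(1/\epsilon)$ and $O(\epsilon^{-1}\log\log(1/\epsilon))$.

In the bit model, Gupta, Singhal and Wu [GSW24] gave a deterministic sketch with $O(\epsilon^{-1}(\log\epsilon n+\log\epsilon U))$ bits. They showed that randomized sketches need the second term. Wang [Wan24] showed that deterministic sketches need the first. The bounds of [AHNY22] for randomized counters reach $\log n$ bits per counter only at exponentially small failure probability.

We borrow several ideas. Recursively placing the second half of a stream inside a gap of the first half comes from [CV20], where the gap is chosen adaptively. Labeling a state by the extreme counts that reach it comes from [ABJ+22, Wan24]. Regularity at most scales, and densities that drift down a tree, appear in work on selective prediction [Dru13, QV19].

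### 1.5 Our main results

The first theorem gives the optimal form of Theorem 5 of [HRR98].

**Theorem 1** *In the bit model, a one-pass Las Vegas algorithm for the $\epsilon$-median needs $\Omega(\epsilon^{-1}(\log\epsilon n+\log\epsilon U))$ bits.*

The deterministic sketch of [GSW24] matches this. The proof is in Section 3. The remaining results concern one-pass algorithms in the comparison model.

**Theorem 2** *Let $0\le\delta<\gamma\le1$ and*
$$\rho=\frac{\min\{\epsilon n,\ \log(\gamma/\delta)\}}{\log(2/\gamma)},$$
*where $\log(\gamma/0)=\infty$. A $(\gamma,\delta)$-algorithm for the median problem needs at least $(a/\epsilon)(\log\rho-7)$ registers.*

For large $\epsilon n$, an algorithm that is never wrong therefore needs $\Omega(\epsilon^{-1}\log\epsilon n)$ registers even if it answers only with probability $2^{-\sqrt{\epsilon n}}$. For $\delta=0$, the next theorem shows that Theorem 2 is tight whenever $\rho\ge\max\{256,\log(1/\epsilon)\}$.

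**Theorem 3** *If $\rho=\epsilon n/\log(2/\gamma)\ge256$, the median problem has a $(\gamma,0)$-algorithm with $O(\epsilon^{-1}(\log\rho+\log\log(1/\epsilon)))$ registers.*

Theorems 2 and 3 are proved in Section 4.

**Theorem 4** *An algorithm that solves the all-quantiles problem with probability at least $1/2$ needs at least $(a/\epsilon)(\log\min\{\epsilon n,\log(1/\epsilon)\}-9)$ registers. The same holds for sketches that must estimate the ranks of all query points to within $\epsilon n$.*

**Corollary 5** *For $0<\delta\le1/4$, the optimal number of registers is as follows, up to constant factors.*

| | Median | All quantiles |
|---|---|---|
| Las Vegas | $\epsilon^{-1}\log\epsilon n$ | $\epsilon^{-1}\log\epsilon n$ |
| Monte Carlo, error $\delta$ | $\epsilon^{-1}\log\min\{\epsilon n,\log\frac1\delta\}$ | $\epsilon^{-1}\log\min\{\epsilon n,\log\frac1{\epsilon\delta}\}$ |

Both are proved in Section 5. The restriction to one pass is essential. A second pass can check a Monte Carlo answer exactly, so two-pass Las Vegas algorithms for the median need only $O(1/\epsilon)$ registers.

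## 2 Four results from the literature

The first three supply our upper bounds. The fourth is used in the proof of Theorem 1.

**Deterministic summaries** [GK01]. For $\epsilon n\ge2$, the all-quantiles problem has a deterministic comparison-based solution with $O(\epsilon^{-1}\log\epsilon n)$ registers. Its answers are stored items.

**Randomized summaries** [KLL16]. With error $\delta\le1/4$, $O(\epsilon^{-1}\log\log(1/\delta))$ registers suffice for one target, and $O(\epsilon^{-1}\log\log(1/(\epsilon\delta)))$ suffice for all targets.

**Summaries in bits** [GSW24]. A deterministic sketch of $O(\epsilon^{-1}(\log\epsilon n+\log\epsilon U))$ bits estimates, for every $z$, the number of items $\le z$ to within $\epsilon n$. The least $z$ whose estimate is at least $n/2$ is an $\epsilon$-median.

**Burkholder's inequality** [Bur73]. If $f_0,\dots,f_k$ is a nonnegative martingale and $\lambda>0$, then
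$$\Pr\Big[\sum_{i=1}^k(f_i-f_{i-1})^2>\lambda^2\Big]\le \frac{3\,\mathbb E f_0}{\lambda}.$$

## 3 Las Vegas versus deterministic

In this section we prove Theorem 1. Let $T=\lfloor a/\epsilon\rfloor$ and $w=\lceil4\epsilon n\rceil$. A stream is *centered at $z$* if it has exactly $w$ copies of $z$ and exactly $\lceil(n-w)/2\rceil$ smaller items. Its only $\epsilon$-median is then $z$.

We use two distributions. Each consists of a prefix of at most $n/3$ items followed by one of $T$ suffixes, called *queries*, chosen uniformly. For each distribution we fix the coins so that the algorithm is wrong on no stream at all, and answers with probability at least $1/2$ under the distribution.

**The universe term.** This part is standard; compare [GSW24, Theorem 7.1]. Take $T$ disjoint intervals of $Q=\lfloor(U-2)/T\rfloor$ values in $\{2,\dots,U-1\}$, and draw $z_\tau$ uniformly and independently from interval $\tau$. The prefix has $w$ copies of each $z_\tau$. Query $\tau$ adds copies of $1$ and $U$ to center the stream at $z_\tau$. This suffix depends only on $\tau$.

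With probability at least $1/3$, the state after the prefix answers at least $T/4$ queries. Such a state determines $T/4$ of the values $z_\tau$, so it occurs with probability at most $Q^{-T/4}$. Hence $2^S\ge Q^{T/4}/3$. Since $Q\ge\epsilon U/(2a)$,
$$S=\Omega(\epsilon^{-1}\log\epsilon U).\tag{1}$$

**Parameters for the length term.** We will hide random signs at $L$ time scales, and show that a single state predicts $\Omega(TL)$ of them well. Let $L$ be the largest integer with $2D\cdot8^L\le n/(3T)$, where $D=\lceil\sqrt{20L}\rceil$. Then $L=\Theta(\log\epsilon n)$. If $L<2000$, the theorem follows from (1), so assume $L\ge2000$. In particular $D^2\le25L$.

Let $m$ be the largest multiple of $2D$ with $8^Lm\le n/(3T)$. Put $N=8^Lm\ge n/(6T)$ and $\Delta=1/(2D)$.

The prefix has $N$ *rounds*. In a round, each *lane* $\tau=1,\dots,T$ contributes either the *low* item $3\tau-1$ or the *high* item $3\tau+1$. Query $\tau$ adds $w$ copies of $3\tau$, together with the copies of $1$ and $U$ needed to center the stream at $3\tau$.

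**The excess.** Let $c_\tau(t)$ count the low items of lane $\tau$ in the first $t$ rounds, and let $v_t$ be the state after those rounds. For a state $v$ reachable at time $t$, let $h_\tau(t,v)$ be the maximum of $c_\tau(t)$ over *all* sequences of $t$ rounds that lead to $v$. The *excess* is
$$X_\tau(t)=h_\tau(t,v_t)-c_\tau(t).$$

**Lemma 6** *The function $X_\tau$ is nondecreasing and $X_\tau(0)=0$. If query $\tau$ is answered, then $X_\tau(N)\le10^{-5}N$.*

*Proof.* Clearly $X_\tau(0)=0$. Appending the actual round $t+1$ to a sequence that attains $h_\tau(t,v_t)$ leads to $v_{t+1}$. This gives $X_\tau(t+1)\ge X_\tau(t)$.

If query $\tau$ is answered, the answer is $3\tau$. Keep the suffix and replace the prefix by one that attains $h_\tau(N,v_N)$. The answer is unchanged and must still be correct. The new stream has at most $(n+w)/2-X_\tau(N)$ items $\ge3\tau$. Therefore
$$X_\tau(N)\le w/2+\epsilon n\le4\epsilon n\le24aN.\qquad∎$$

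**The random prefix.** Build a complete 8-ary tree of height $L$ over the time interval $[0,N]$. Each node $u$ is an interval of length $|u|$, and each leaf has length $m$. The lanes are generated independently, so we describe one and omit $\tau$.

Every internal node $u$ receives an independent uniform sign $\xi_u$. Every node has a *density* $p_u$, a multiple of $\Delta$ in $[0,1]$, and the root has density $1/2$. Call $u$ *live* if $0<p_u<1$. The children of a live node have densities, in order,
$$p_u,\quad p_u,\quad p_u,\quad p_u,\quad p_u+\Delta\xi_u,\quad p_u+\Delta\xi_u,\quad p_u-\Delta\xi_u,\quad p_u-\Delta\xi_u .$$
The children of any other node inherit its density. A leaf of density $p$ contributes $pm$ low items followed by $(1-p)m$ high ones. Note that $\xi_u$ affects the stream only after the midpoint of $u$.

Let $\Lambda_u$ be the tent function on the right half of $u$, with slopes $\pm1$ and height $|u|/4$, and zero elsewhere. At every endpoint $t$ of a leaf,
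$$c(t)=t/2+\Delta\sum_{u\text{ live, internal}}\xi_u\Lambda_u(t).\tag{2}$$

**Guessing the signs.** Fix a leaf with left endpoint $t$. An ancestor $u$ is *eligible* if the leaf lies under its sixth or seventh child. Let $\mu$ be the midpoint of such a $u$, and let $g$ be the average slope of $X$ on the left half of $u$. The *guess of a state $v$* for $\xi_u$ is the sign of
$$h(t,v)-h(\mu,v_\mu)-(p_u+g)(t-\mu),\tag{3}$$
with zero counted as positive. For fixed $t$ and $v$, the guess depends only on the stream up to time $\mu$.

Let $I_0\supset I_1\supset\dots\supset I_{3L}$ be the intervals obtained by repeatedly halving $[0,N]$ down to the leaf. Let $f_i\ge0$ be the average slope of $X$ on $I_i$, and let $d_i=f_i-f_{i-1}$. Define
$$\beta_i=\sum_{r=i+1}^{3L}2^{i-r}|d_r|.$$
By Cauchy–Schwarz, $\beta_i^2\le\sum_{r>i}2^{i-r}d_r^2$. Summing over $i$ gives
$$\sum_i\beta_i^2\le\sum_rd_r^2.\tag{4}$$

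**Lemma 7** *If $u=I_i$ is eligible and live, and $\beta_i\le\Delta/25$, then $v_t$ guesses $\xi_u$ correctly.*

*Proof.* For $v=v_t$, expression (3) equals
$$\big[c(t)-c(\mu)-p_u(t-\mu)\big]+\big[X(t)-X(\mu)-g(t-\mu)\big].$$

Apply (2) to the first bracket. On $u$, the term $t/2$ and the tents of the proper ancestors of $u$ form a linear function of slope $p_u$, which cancels. The tent of $u$ contributes $\Delta\xi_u\Lambda_u(t)$, and $\Lambda_u(t)\ge|u|/8$ by eligibility. The tents of proper descendants vanish at $\mu$. At $t$ they contribute at most
$$\Delta\frac{|u|}{4}\Big(\frac18+\frac1{64}+\cdots\Big)=\frac{\Delta|u|}{28}$$
in absolute value.

For the second bracket, let $\phi_r$ be the linear function that agrees with $X$ at both ends of $I_r$. The intervals $I_r$ and $I_{r-1}$ share an endpoint, so $|\phi_r(t)-\phi_{r-1}(t)|\le|I_r||d_r|$. Moreover,
$$\phi_{3L}(t)=X(t),\qquad \phi_{i+1}(t)=X(\mu)+(g+2d_{i+1})(t-\mu).$$
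So the second bracket has absolute value at most $2\sum_{r>i}|I_r||d_r|=2|u|\beta_i$.

Since $1/28+2/25<1/8$, the tent of $u$ determines the sign of (3). ∎

**Proof of Theorem 1.** Fix all the signs and a lane, and choose a leaf uniformly. Each of the following events has probability at most $1/20$.

1. *The lane's query is answered, but $\sum_rd_r^2>1500^{-2}$.* The slopes $f_i$ form a nonnegative martingale. If the query is answered, then $f_0\le10^{-5}$ by Lemma 6, and Burkholder's inequality gives probability at most $0.045$.
2. *Some ancestor of the leaf is not live.* The densities along the path form a martingale with steps of size at most $\Delta$. By Chebyshev's inequality it ends at $0$ or $1$ with probability at most $4L\Delta^2\le1/20$.
3. *The leaf has fewer than $L/8$ eligible ancestors.* Their number is binomial with parameters $L$ and $1/4$, so Chebyshev's inequality gives probability at most $12/L$.

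Suppose the query is answered and none of these events occurs. By (4), the number of $i$ with $\beta_i>\Delta/25$ is at most $2500D^2/1500^2\le L/32$. By Lemma 7, the state $v_t$ then guesses correctly at three quarters or more of the eligible ancestors. Call the lane *decoded* when its guesses are this accurate.

Now let the signs, the lane and the leaf all be random. With probability at least $1/2-3/20>1/3$, the leaf has at least $L/8$ eligible ancestors and the lane is decoded. So we can fix a leaf with $\ell\ge L/8$ eligible ancestors for which the expected fraction of decoded lanes is at least $1/3$. With probability at least $1/5$, at least $T/6$ lanes are then decoded.

On the other hand, fix a state $v$ reachable at time $t$ and a set $H$ of at least $T/6$ lanes. Reveal all the signs in the order of the midpoints of their nodes. Each guess of $v$ is determined by signs with strictly earlier midpoints. Its $\ell|H|$ guesses in these lanes are therefore correct independently, each with probability $1/2$. By Hoeffding's inequality, at least three quarters are correct with probability at most $e^{-\ell|H|/8}\le e^{-TL/384}$.

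A union bound over $v$ and $H$ gives
$$1/5\le2^{S+T}e^{-TL/384}.$$
Thus $S\ge TL/267-T-3=\Omega(\epsilon^{-1}\log\epsilon n)$. Together with (1), this proves the theorem. ∎

## 4 Las Vegas versus Monte Carlo

We turn to the comparison model. In the stream below, new items pour into a gap that occasionally jumps back among older items. The algorithm cannot tell at which scale the next jump will occur, so it must divide its registers among the scales. Jumps are rare enough that the resulting losses of rank information accumulate.

Fix an algorithm with $S$ registers, and fix its coins. Let $T,K,L$ be positive integers with
$$T\le a/\epsilon,\qquad K2^L\le\epsilon n,\qquad S\le aL/\epsilon.\tag{5}$$
Put $m=\lfloor n/(3TK2^L)\rfloor$, $M=2^Lm$ and $N=KM$. Then $m\ge\lfloor1/(3a)\rfloor$ and $n/(6T)\le N\le n/(3T)$.

**The random stream.** There are $T$ lanes, and all items of lane $\tau$ are smaller than all items of lane $\tau+1$. Each lane is a sorted list with a *cursor*. A new item is inserted immediately to the left of the cursor.

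The *body* of the stream has $N$ rounds, each of which adds one item to every lane. The rounds are covered by $K$ consecutive complete binary trees of height $L$, with $m$ rounds per leaf. Write $|u|$ for the number of rounds under a node $u$.

After the last round of an internal node $u$, each pair $(\tau,u)$ *fires* independently with probability $1/L$. Nodes that end together are handled from the bottom up. Let $x_1<\dots<x_{|u|/2}$ be the items that lane $\tau$ received during the *left* child of $u$. If the pair fires, we draw $Y(\tau,u)$ uniformly from $\{1,\dots,|u|/2\}$ and move the cursor immediately to the right of $x_{Y(\tau,u)}$.

After the body, each lane receives a *tail* of $2N$ items at its cursor. The remaining $n-3TN$ items extend the last tail.

Let $R_\tau$ count the body items of lane $\tau$ that lie below its tail. The $i$th item of this tail has rank $3N(\tau-1)+R_\tau+i$. If $T=1$, use the target $r_1=\lceil n/2\rceil$. Otherwise use the targets $r_\tau=3N(\tau-1)+\lceil3N/2\rceil$. Since $\epsilon n\le6aN$, only items in the tail of lane $\tau$ can be correct for $r_\tau$. Thus *an answer for $r_\tau$ is correct only if $R_\tau$ lies in an interval of length $2\epsilon n$ determined by that answer.*

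**Top pairs and runs.** A pair $(\tau,u)$ is *top* if it fires and no proper ancestor of $u$ fires in lane $\tau$. Top pairs in one lane cover disjoint sets of rounds, so a lane has at most $K2^L$ of them.

Suppose that during some period a cursor jumps only to items received in that period. Then all those items stay in the gap where the cursor began. This gives two facts.

- **(F1)** When a node ends, the items that a lane received during it are consecutive in the lane's list.
- **(F2)** If $(\tau,u)$ is top, all later items of lane $\tau$ lie in the gap chosen by $Y(\tau,u)$. Their order among themselves does not depend on $Y(\tau,u)$.

At the end of $u$, let $s(\tau,u)$ be the number of stored items among $x_1,\dots,x_{|u|/2}$. Cut $\{1,\dots,|u|/2\}$ between $y$ and $y+1$ if $x_{y+1}$ is stored, or if the lane's items from the right child lie between $x_y$ and $x_{y+1}$. By (F1), this leaves at most $s(\tau,u)+2$ intervals, which we call *runs*.

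Increasing $Y$ by one within a run moves the cursor past exactly one item, and that item has been discarded. For a pair that fires, let $J(\tau,u)$ be the run containing $Y(\tau,u)$. Call lane $\tau$ *blurred* if
$$W_\tau:=\sum_{u:\ (\tau,u)\text{ top}}\big(|J(\tau,u)|-1\big)>6\epsilon n .$$

**Lemma 8** *With probability at least $1-e^{-K/32}$, at least $T/80$ lanes are blurred.*

*Proof.* Give the pair $(\tau,u)$ weight $|u|$. The pairs of one tree have total weight $TLM$.

Fix a round $t$ of this tree, and consider the nodes $u$ whose right child contains $t$. Their left children are disjoint and precede $t$. An item from such a left child that is stored at the end of $u$ is also stored at the end of round $t$. So the numbers $s(\tau,u)$, over these nodes and all lanes, sum to at most $S$. Summing over $t$ gives
$$\sum_{\tau,u}|u|\,s(\tau,u)\le2SM .$$
Put $\sigma=4S/(TL)$, and call a pair *light* if $s(\tau,u)\le\sigma$. In every execution, the light pairs of the tree have weight at least $TLM/2$.

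Call a pair a *hit* if it is light, it is top, and $|J(\tau,u)|\ge|u|/(4(\sigma+2))$. Lightness and the runs are determined before the pair or any of its ancestors can fire. For a light pair, runs shorter than this threshold cover at most half the values of $Y$. Given the past, a light pair is therefore a hit with probability at least
$$\frac1L\cdot\frac12\cdot\Big(1-\frac1L\Big)^{L-1}\ge\frac1{2eL}.$$

Let $Z_k$ be the weight of the hits in tree $k$, divided by $TM$. Then $0\le Z_k\le1$. Given the earlier trees, $Z_k$ has mean at least $1/(4e)>1/11$. Since $e^{-z}\le1-(1-1/e)z$ on $[0,1]$, the conditional mean of $e^{-Z_k}$ is at most $e^{-0.057}$. Hence
$$\Pr\Big[\sum_kZ_k\le K/40\Big]\le e^{(0.025-0.057)K}\le e^{-K/32}.$$

Outside this event the hits have total weight more than $TN/40$. A lane contributes at most $N$, so at least $T/80$ lanes contribute at least $N/80$ each. By (5), $T(\sigma+2)\le6a/\epsilon$. Each of these lanes therefore has
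$$W_\tau\ge\frac{N}{320(\sigma+2)}-K2^L\ge\frac{\epsilon n}{11520\,a}-\epsilon n>6\epsilon n.\qquad∎$$

Let $\mathcal F$ record which pairs fire, the values $Y$ at fired pairs that are not top, and the runs $J$ at top pairs. It determines which lanes are blurred.

**Lemma 9** *The record $\mathcal F$ determines the view. Given $\mathcal F$, the values $Y$ at top pairs are independent and uniform on their runs. Each $R_\tau$ is then a constant plus the sum of these values in lane $\tau$.*

*Proof.* Condition on which pairs fire and on the values at the fired pairs that are not top. The values $Y_1,\dots,Y_k$ at top pairs are still independent and uniform. Take an outcome with runs $J_1,\dots,J_k$, and change one value $Y_i$, belonging to $(\tau,u)$, to another value $Y_i'\in J_i$.

By (F2), the only effect on the order is that the later items of lane $\tau$ move together past $|Y_i'-Y_i|$ items. Those items were discarded by the end of $u$, so they are never compared with later items. The view is therefore unchanged, and so is the set of stream positions stored at each time.

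The runs of a top pair depend only on the stored positions and on the order among that pair's own items. So $J_1,\dots,J_k$ are unchanged. Finally, $R_\tau$ changes by $Y_i'-Y_i$, and the other lanes are unaffected.

Changing one coordinate at a time shows that the outcomes with these runs form exactly the box $J_1\times\dots\times J_k$. All three claims follow. ∎

**Lemma 10** *Let $q=3^{-K2^L}$. Given a record $\mathcal F$ with $b$ blurred lanes, all $T$ targets are answered correctly with probability at most $(1-q)^b$.*

*Proof.* By Lemma 9, the answers are fixed and the variables $R_\tau$ are independent. A uniform element of $\{0,\dots,j-1\}$ is at most $(j-1)/3$ with probability at least $1/3$. By symmetry, it is at least $2(j-1)/3$ with probability at least $1/3$.

The possible values of $R_\tau$ span an interval of length $W_\tau$, and there are at most $K2^L$ summands. So $R_\tau$ falls in the bottom third of this interval with probability at least $q$, and likewise in the top third. In a blurred lane these thirds are more than $2\epsilon n$ apart. The answer for $r_\tau$ is thus incorrect throughout one of them. ∎

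**Proof of Theorem 2.** Take $T=1$, $K=\lceil32\ln(2/\gamma)\rceil$ and $L=\lfloor\log\rho\rfloor-6$. If $L<1$, there is nothing to prove. Since $K\le24\log(2/\gamma)$,
$$K2^L\le\tfrac38\min\{\epsilon n,\log(\gamma/\delta)\}.$$

Suppose that $S\le aL/\epsilon$, so that (5) holds. The distribution of the stream does not depend on the coins, so we may average Lemmas 8 and 10 over them. With probability at least $\gamma-e^{-K/32}\ge\gamma/2$, the algorithm gives an answer and the lane is blurred. This event is determined by the coins and $\mathcal F$. Given it, the answer is wrong with probability at least $q$. Hence $\delta\ge q\gamma/2$.

This is impossible if $\delta=0$. If $\delta>0$, it gives
$$\log(\gamma/\delta)\le1+K2^L\log3\le1+0.6\log(\gamma/\delta),$$
which contradicts $\log(\gamma/\delta)\ge\rho\ge128$. So $S>aL/\epsilon\ge(a/\epsilon)(\log\rho-7)$. ∎

The algorithm for Theorem 3 guesses where the median falls in each of several blocks, and checks its guesses at the end.

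**Proof of Theorem 3.** Let $K=\lfloor\log(1/\gamma)/\log(9/\epsilon)\rfloor$. Then $K\le\epsilon n/256$ and $\epsilon n/\max\{K,1\}=O(\rho\log(1/\epsilon))$. If $K=0$, use [GK01]. Otherwise split the stream into $K$ blocks whose lengths differ by at most one.

Between blocks, keep two items $x_-,x_+$, initially $-\infty,+\infty$, and two counters $c_-,c_+$, initially zero. On a block of length $b$, run [GK01] with rank error $k=\lfloor\epsilon b/4\rfloor$. This takes $O(\epsilon^{-1}\log(\epsilon n/K))$ registers. Then choose $g$ uniformly among the at most $9/\epsilon$ multiples of $k$ in $[0,b]$, and update as follows.

- If $g\ge2k$, take the summary's answer $x$ for target $g-k$. Replace $x_-$ by $\max\{x_-,x\}$ and add $g-2k$ to $c_-$.
- If $g+2k\le b$, take its answer $x$ for target $g+2k$. Replace $x_+$ by $\min\{x_+,x\}$ and add $b-g-3k$ to $c_+$.

At least $c_-$ items are always $\le x_-$, and at least $c_+$ items are $\ge x_+$. At the end, output $x_-$ if
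$$x_-<x_+,\qquad c_-\ge\lceil n/2\rceil-\epsilon n,\qquad c_+\ge\lfloor n/2\rfloor-\epsilon n,$$
and fail otherwise. Any output has rank between $c_-$ and $n-c_+$, so it is correct.

Let $z$ be the item of rank $\lceil n/2\rceil$, and let $r$ count the items $\le z$ in a given block. With probability at least $(\epsilon/9)^K\ge\gamma$, every block has $g\le r<g+k$. In that case $x_-\le z<x_+$. Each block also adds at least $r-3k$ to $c_-$ and at least $b-r-3k$ to $c_+$. The terms $3k$ sum to at most $3\epsilon n/4$, so the test passes. ∎

## 5 One quantile versus all quantiles

With $\Theta(1/\epsilon)$ lanes, the algorithm has $\Theta(1/\epsilon)$ independent chances to err. It cannot concentrate its registers on the lanes where it is about to err, because by Lemma 9 its view does not reveal them.

**Proof of Theorem 4.** Let $\nu=\min\{\epsilon n,\log(1/\epsilon)\}$. Take $T=\lfloor a/\epsilon\rfloor$, $K=45$ and $L=\lfloor\log\nu\rfloor-8$. We may assume $L\ge1$, so $\epsilon\le2^{-512}$. Then $K2^L\le\nu/5$, which gives $q\ge\epsilon^{1/3}$ and $qT/80\ge2$.

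If $S\le aL/\epsilon$, Lemmas 8 and 10 bound the success probability by
$$e^{-45/32}+e^{-qT/80}<\tfrac14+e^{-2}<\tfrac12 .$$
Hence $S>aL/\epsilon\ge(a/\epsilon)(\log\nu-9)$.

For a sketch that estimates ranks, query the first tail item of each lane. The comparisons of that item with the stored items are determined by the view. A correct estimate of its rank again confines $R_\tau$ to an interval of length $2\epsilon n$, so the same proof applies. ∎

**Proof of Corollary 5.** The upper bounds are those of Section 2.

We first note that solving the median problem with probability $1/2$ needs $\Omega(1/\epsilon)$ registers. Present $\lfloor n/3\rfloor$ increasing items, and place all the remaining items, in increasing order, just above a uniformly chosen one of them. For fixed coins, the stored items split the choices into at most $S+1$ runs. The output is constant on each run and is correct for at most $2\epsilon n+1$ of its members. So the success probability is at most $12\epsilon(S+1)$.

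This bound absorbs the additive constants in Theorems 2 and 4. Theorem 2, with parameters $(1/2,0)$ and $(1-\delta,\delta)$, now gives the median column. The same lower bounds apply to all quantiles. Theorem 4 completes the last entry, since $\log(1/(\epsilon\delta))\le2\max\{\log(1/\epsilon),\log(1/\delta)\}$. ∎

## 6 Further work

1. What is the Las Vegas complexity of the approximate median with $P\ge2$ passes? The last pass can either check a Monte Carlo answer or refine it, and the better choice depends on $n$.

2. Theorem 1 treats constant success probability and zero error. Is there a bound in the bit model that, like Theorem 2, covers every $\gamma$ and $\delta$?

3. For $\delta=0$, Theorems 2 and 3 differ by an additive $\epsilon^{-1}\log\log(1/\epsilon)$. This matters only when $\gamma$ is nearly as small as $2^{-\epsilon n}$. Which bound is right there?
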